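# Optimal Rates for Oracle-Efficient Approachability and Fair Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Being fair to a rich family of groups amounts to approaching a polyhedron with a huge number $N$ of facets. Exponential weights do so at rate $\sqrt{\ln N/T}$, but they must list the facets. We determine what remains possible when the facets are reached through an auditor, that is, an oracle returning the most violated constraint. In dimension $n$, for $\ln^5 n\lesssim \ln N\le n$ and $T\ge\sqrt{n\ln N}$, the optimal rate is $(n\ln N)^{1/4}/\sqrt T$, up to a factor $(\ln n)^{1/4}$. Gaussian perturbations attain it with polynomially many calls. Our main result is that no strategy does better, even with unlimited computation and $N^{c/\ln^4 n}$ calls. The lower bound already holds for online binary classification on $n$ known contexts with an exact empirical risk minimization oracle. It proves the conjecture of Haghtalab, Han, Shetty and Yang that efficient learning against $\sigma$-smooth adversaries must pay a factor $\sigma^{-1/4}$, up to logarithms. It also yields impossibility results for group-wise calibration and for i.i.d. contexts.

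## 1 Introduction

Group fairness asks a decision maker to perform well on every group of a given family. To be meaningful, this family often has to be exponentially large [22, 24]. Chzhen, Giraud and Stoltz [11] showed that Blackwell's approachability theory [5] gives a common language, and a generic strategy, for online learning under such requirements. They also observed that their strategy scales poorly with the number of groups. They left open the design of more efficient strategies, with rates such as the logarithmic one of Gupta et al. [17].

The accepted way to handle a family too large to be listed is to call an optimization oracle, which the fairness literature calls an auditor. This article asks how good an online strategy built on such an oracle can be. The question is basic for online learning as a whole: can linear optimization over $N$ points of $\mathbb R^n$ replace exponential weights over these points, in time polynomial in $n$? We show that it cannot, and we identify the loss. The best rate is the geometric mean of the rate $\sqrt{\ln N/T}$ of exponential weights and the rate $\sqrt{n/T}$ of Blackwell's Euclidean strategy. In the noiseless case, where $\log_2N$ mistakes suffice, an oracle-based learner can be forced to make about $\sqrt{n\ln N}$ of them.

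*Related works in fair online learning.* The strategies of [7, 17] have rates logarithmic in the number of groups, but enumerate the groups. Garg et al. [14] avoid the enumeration by assuming an online learner for the class. Deng, Hsu and Liu [12] use an offline oracle, under assumptions such as smoothness of the contexts.

*Related works on oracles.* Perturbed-leader methods [23] turn an offline oracle into an online strategy. For i.i.d. contexts, they and their relatives are now known to be nearly optimal, under full information [9] and bandit feedback [4]. For $\sigma$-smooth contexts and VC dimension $d$, the statistical rate depends only logarithmically on $1/\sigma$ [19], whereas known oracle-efficient rates depend on it polynomially [6, 18, 28]. Haghtalab, Han, Shetty and Yang [18] obtain regret $\widetilde O(\sqrt{Td}\,\sigma^{-1/4})$, and $\widetilde O(\sqrt T(nd)^{1/4})$ on $n$ arbitrary contexts.

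The closest earlier lower bound is that of Hazan and Koren [21]; see also [3, 25], and [6, 18] for smooth contexts. To our knowledge, the numbers of calls ruled out in these works are at most polynomial in the number of contexts, or in $1/\sigma$. They therefore leave open whether time $\mathrm{poly}(n)$, or $\mathrm{poly}(1/\sigma)$, restores the statistical rate. The authors of [18] conjectured that the factor $\sigma^{-1/4}$ cannot be improved in time $\mathrm{poly}(T,d,1/\sigma)$, and asked whether time exponential in $d$ is needed. We prove both statements, up to logarithmic factors in the regret and in the exponent.

Our upper bound is a routine combination of [1] and [2]. The contribution is the lower bound, which borrows three ideas. Revealing a random instance stage by stage, behind a screen, comes from lower bounds for parallel convex optimization [26, 8]. That random sign vectors meet every large half-space is classical [13, 20]. Hypercontractivity was used to control a few random coordinates of a large set in [16].

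*Outline.* Section 2 describes the setting and the objectives. Section 3 states the upper and lower bounds. Section 4 works out their consequences for several objectives and context models, and Section 5 discusses the trade-off between calls and regret. Proofs are in the appendix.

*Notation.* We write $[n]=\{1,\dots,n\}$, and $e_x$ for a canonical basis vector. The letters $c$ and $C$ denote positive universal constants.

## 2 Fairness to many groups cast as approachability with an auditor

The Player and Nature have finite action sets $\mathcal A$ and $\mathcal B$, and the set of contexts is $[n]$. The Player knows a payoff function $\boldsymbol m:\mathcal A\times\mathcal B\times[n]\to\mathbb R^D$ with $\|\boldsymbol m(a,b,x)\|_1\le1$, extended linearly to mixed actions. The target set is described by a finite set of tests $\mathcal F\subseteq[-1,1]^D$, with $|\mathcal F|\ge2$, and by a tolerance $\beta\ge0$:
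$$\mathcal C=\{\boldsymbol v:\langle f,\boldsymbol v\rangle\le\beta\ \text{ for all } f\in\mathcal F\}.$$
The Player knows the horizon $T$ and a bound on $|\mathcal F|$, but not $\mathcal F$ itself. She may call an *auditor*. Given any $w\in\mathbb R^D$, it returns the lexicographically first maximizer of $\langle f,w\rangle$ over $f\in\mathcal F$.

> **Protocol 2.1.** For $t=1,\dots,T$:
> 1. Nature picks a distribution on $[n]$, and the context $x_t$ is drawn from it and revealed.
> 2. The Player calls the auditor as she wishes.
> 3. Simultaneously, the Player picks $a_t\in\mathcal A$ and Nature picks $b_t\in\mathcal B$. Both actions are revealed.
>
> **Aim:** keep the violation $\Delta_T=\max_{f\in\mathcal F}\big\langle f,\frac1T\sum_{t\le T}\boldsymbol m(a_t,b_t,x_t)\big\rangle-\beta$ small.

**Definition 1.** A strategy has *budget* $Q$ if it makes at most $Q$ calls in total, whatever the answers. It may be randomized, and its other computations are unrestricted. Nature is *oblivious* if the pairs $(x_t,b_t)$ are drawn independently, from laws fixed in advance.

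**Remark 1.** Groups are subsets of $[n]$, so the Player is aware of the sensitive attributes in the sense of [11]. Hiding part of the context can only make her task harder. The same holds if the context is folded into Nature's action and the Player must announce one prediction per context. Theorem 1 below thus also applies to Blackwell's original game, which has no contexts.

### 2.1 Statement of the objectives

Both objectives are built on a class $\mathcal H\subseteq\{-1,1\}^n$ with $\ln|\mathcal H|\le d$. Budgets are counted in calls to the weighted empirical risk minimization (ERM) oracle $w\mapsto\arg\max_{h\in\mathcal H}\langle w,h\rangle$. This oracle accepts arbitrary real weights and returns the whole vector $h$.

**Objective 1: No-regret.** Let $\mathcal A=\{-1,1\}$ and $\mathcal B=\{-1,0,1\}$, where the outcome $0$ means that nothing is at stake. The regret is the excess number of mistakes,
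$$R_T=\sum_{t\le T}\mathbb I\{a_tb_t<0\}-\min_{h\in\mathcal H}\sum_{t\le T}\mathbb I\{h(x_t)b_t<0\}=\max_{h\in\mathcal H}\frac12\sum_{t\le T}b_t\big(h(x_t)-a_t\big).$$
It equals $T\Delta_T$ for $\boldsymbol m(a,b,x)=\frac12(b\,e_x,-ab)$, $\mathcal F=\{(h,1):h\in\mathcal H\}$ and $\beta=0$. The auditor is then the ERM oracle. The Player's predictions need not come from a member of $\mathcal H$.

**Objective 2: Group-wise calibration.** The groups are the sets $\{h=1\}$ and $\{h=-1\}$ for $h\in\mathcal H$. The Player forecasts the mean of $b_t\in\{-1,1\}$ by some $a_t\in[-1,1]$. Her error on the worst group $G$ is
$$\mathrm{Cal}_T=\max_G\ \sum_a\Big|\frac1T\sum_{t\le T}(b_t-a)\,\mathbb I\{a_t=a,\ x_t\in G\}\Big|.$$
Dividing by the frequency of the group, as in [11], only increases this criterion.

To cast it as an approachability problem, use the grid $a^{(i)}=-1+(2i-1)/K$ for $i\in[K]$, the payoff $\boldsymbol m(i,b,x)=\frac12(b-a^{(i)})\,e_{(x,i)}$ and $\beta=1/(2K)$. The tests are $f(x,i)=s_i\,\mathbb I\{x\in G_i\}$, for all signs $s_i$ and groups $G_i$. Then $D=nK$, $|\mathcal F|\le(4|\mathcal H|)^K$ and $\mathrm{Cal}_T\le2\Delta_T+1/K$. One call to the auditor takes $2K$ calls to the ERM oracle.

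### 2.2 Statement of the context models

We consider three models.

- Contexts are *arbitrary* if Nature's choice in Step 1 is unrestricted.
- They are *$\sigma$-smooth* if each context always has probability at most $1/(\sigma n)$. The base measure is thus uniform and known.
- They are *stochastic*, as in [11], if they are i.i.d. In our lower bounds their law is uniform and known.

### 2.3 Summary table

Constants are omitted. Lower bounds on the regret are understood to be capped at $T$.

| Criterion | Unlimited calls | Polynomially many calls | Lower bound for $e^{d/\mathrm{polylog}}$ calls (this article) |
|---|---|---|---|
| $R_T$, arbitrary contexts | $\sqrt{Td}$ | $\sqrt T(nd)^{1/4}$ | $\sqrt T\,(nd/\ln n)^{1/4}$ |
| $R_T$, $\sigma$-smooth contexts | $\sqrt{Td}$ | $\widetilde O(\sqrt{Td}\,\sigma^{-1/4})$ [18] | $\sqrt{Td/\ln(1/\sigma)}\;\sigma^{-1/4}$ |
| Rounds until $\mathrm{Cal}_T\le\varepsilon$, arbitrary contexts | $d/\varepsilon^3$ | $\sqrt{nd}/\varepsilon^3$ | $\sqrt{nd/\ln n}\,/\varepsilon^2$ |

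The bounds with unlimited calls follow from exponential weights over the tests [10].

## 3 Approachability theory with an auditor

**Assumption 1 (Blackwell's condition).** For every context $x$ and every mixed action $\boldsymbol q$ of Nature, there is a mixed action $\boldsymbol p$ with $\boldsymbol m(\boldsymbol p,\boldsymbol q,x)\in\mathcal C$.

For Objective 1, the condition holds by playing the sign of the mean outcome. For Objective 2, it holds by playing the grid point closest to that mean.

**Approachability strategy.** Fix $\eta>0$. At round $t$, the Player calls the auditor at $\lceil2T\ln(2D)\rceil$ independent points
$$\sum_{s<t}\boldsymbol m(a_s,b_s,x_s)+\eta\,\xi,\qquad\xi\text{ standard Gaussian in }\mathbb R^D,$$
and averages the answers into $\hat f_t$. She draws $a_t$ from a mixed action $\boldsymbol p$ that minimizes $\max_b\langle\hat f_t,\boldsymbol m(\boldsymbol p,b,x_t)\rangle$.

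**Proposition 1.** *Under Assumption 1, for a suitable $\eta$ and against any Nature,*
$$\mathbb E[\Delta_T]\le3\,(D\ln|\mathcal F|)^{1/4}/\sqrt T.$$
*The same holds with $|\mathcal F|$ replaced by a known upper bound.*

**Optimality of the strategy.** Our main result is that this rate cannot be improved, already for Objective 1.

**Theorem 1.** *Let $n\ge2$, $C\ln^5n\le d\le n$ and $T\ge1$. For every strategy with budget $\exp(cd/\ln^4n)$, there are a class $\mathcal H\subseteq\{-1,1\}^n$ with $\ln|\mathcal H|\le d$ and an oblivious Nature, with outcomes in $\{-1,1\}$, such that*
$$\mathbb E[R_T]\ \ge\ c\,\min\Big\{T,\ \sqrt T\,\Big(\frac{nd}{\ln n}\Big)^{1/4}\Big\}.$$
*If $T\le c\sqrt{nd/\ln n}$, some member of $\mathcal H$ makes no mistake at all.*

Take for instance $d=\ln^6n$. The halving algorithm makes $O(\ln^6n)$ mistakes on noiseless data. Every strategy with polynomially many calls can be forced to make $\Omega(\sqrt n)$ mistakes.

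Theorem 1 and all later lower bounds are instances of the following statement.

**Theorem 2.** *Let $k\ge1$ and $L\ge5$ be integers, and let $\Lambda\ge2$ be an even integer. Set*
$$n=\frac\Lambda2(L^2+L)^k,\qquad M=\frac\Lambda{16}(L-3)^k,\qquad\kappa_0=\frac\Lambda{4n},$$
*and assume that $\Lambda\ge4L^3\ln n$. Fix $T\ge1$, $\kappa\in\{1,\kappa_0\}$, and a strategy with budget $\exp(\Lambda/L^3)$. There are a class $\mathcal H\subseteq\{-1,1\}^n$ with $\ln|\mathcal H|\le(k+1)\Lambda$ and an oblivious Nature such that*
$$\mathbb E[R_T]\ge\frac16\min\big\{\kappa T,\ \sqrt{M\kappa T}\big\}.$$
*Moreover:*

- *If $\kappa=1$, the contexts are $\kappa_0$-smooth and the outcomes lie in $\{-1,1\}$.*
- *If $\kappa=\kappa_0$, the contexts are i.i.d. uniform and $\kappa_0\le\mathbb P(b_t\ne0)\le4\kappa_0$ for all $t$.*
- *If $\kappa T\le M$, some member of $\mathcal H$ makes no mistake.*

The proof is in Appendix A, and its idea is as follows. About $e^{\theta^2\Lambda}$ sign vectors suffice to meet every half-space of measure $e^{-\theta^2\Lambda}$. Such a set screens any noticeably smaller random set from linear queries. A class can therefore be arranged in generations of decreasing size, each invisible until the previous one has been refuted. On its own, this forces no more than $d$ mistakes.

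The key fact is that each generation can carry a full copy of the construction, placed on a secret fraction $1/L^2$ of the contexts. Hiding the copy only requires lowering $\theta$ by about $1/L$, although the copy is as rich as the screen itself. There is thus room for about $L$ generations. Each level of recursion multiplies the number of contexts by about $L^2$ and the number of mistakes by about $L$, while it only adds $\Lambda$ to $\ln|\mathcal H|$.

## 4 Working out some objective–context pairs: impossibility results

The propositions of this section are proved in Appendix B.

**Example 1: No-regret with smooth contexts.**

**Proposition 2.** *Let $\sigma\le1/72$, $\ell=\ln(1/\sigma)$ and $d\ge C\ell^5$. There is $n\le d/\sigma$ with the following property. For every $T$ and every strategy with budget $\exp(cd/\ell^4)$, some class with $\ln|\mathcal H|\le d$ and some oblivious $\sigma$-smooth Nature, with outcomes in $\{-1,1\}$, force*
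$$\mathbb E[R_T]\ge c\min\big\{T,\ \sqrt{Td/\ell}\;\sigma^{-1/4}\big\}.$$

The class has VC dimension at most $d/\ln2$. The bound $\widetilde O(\sqrt{Td}\,\sigma^{-1/4})$ of [18] is therefore optimal in all three parameters, up to logarithms. For $d=\ell^6$ and $T=\lceil1/\sigma\rceil$, the budget exceeds every fixed polynomial in $(T,d,1/\sigma)$ as $\sigma\to0$. This proves the conjecture recalled in the introduction.

**Example 2: Group-wise calibration with arbitrary contexts.**

**Proposition 3.** *Let $n$ and $d$ be as in Theorem 1, and let $\varepsilon\le c$. Suppose that a strategy with budget $\exp(cd/\ln^4n)$ ensures $\mathbb E[\mathrm{Cal}_T]\le\varepsilon$ for all classes with $\ln|\mathcal H|\le d$ and all oblivious Natures. Then*
$$T\ge c\,\varepsilon^{-2}\sqrt{nd/\ln n}.$$
*Conversely, $T\ge C\varepsilon^{-3}\sqrt{nd}$ rounds suffice, with polynomially many calls.*

For a fixed accuracy, a sample complexity of order $d$ is therefore out of reach of any efficient auditor-based strategy. The right order is $\sqrt{nd}$, up to a factor $\sqrt{\ln n}$.

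**Example 3: Stochastic contexts and rare outcomes.** Many fairness criteria condition on an outcome, which may be rare. When only a fraction of order $\sigma$ of the rounds have $b_t\ne0$, exponential weights have regret $O(\sqrt{\sigma Td})$. This adaptivity is lost with an oracle, even when the contexts are i.i.d. with a known law.

**Proposition 4.** *The following hold with i.i.d. uniform contexts, on a suitable finite set, and an oblivious Nature.*

*(i) For $\sigma$, $\ell$, $d$ and the budget of Proposition 2, every strategy has, on some instance with $\ln|\mathcal H|\le d$ and $\sigma\le\mathbb P(b_t\ne0)\le144\sigma$,*
$$\mathbb E[R_T]\ge c\min\big\{\sigma T,\ \sqrt{\sigma Td/\ell}\;\sigma^{-1/4}\big\}.$$

*(ii) Let $T\ge2$ and $C\ln^5T\le d\le T$. Every strategy with budget $\exp(cd/\ln^4T)$ makes at least $c\,(d/\ln T)^{2/3}\,T^{1/3}$ mistakes in expectation on some instance where $\ln|\mathcal H|\le d$ and a member of $\mathcal H$ makes none.*

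In particular, the oracle-efficient $\sqrt T$ guarantees for stochastic contexts and adversarial losses [4, 9] cannot in general be upgraded to small-loss guarantees.

## 5 Number of calls against regret: trade-off

The depth $k$ in Theorem 2 trades the strength of the regret bound against the budget. We record two choices of parameters.

**Proposition 5.** *In the setting of Theorem 2, let $\kappa=1$, $d=(k+1)\Lambda$ and $T\ge M$.*

*(i) If $L=5$, every strategy with budget $\exp\big(d/(125(k+1))\big)$ has, on some instance,*
$$\mathbb E[R_T]\ge\frac1{24}\sqrt{\frac{2^k}{k+1}}\,\sqrt{Td}.$$

*(ii) If $L\ge6k-1$, every strategy with budget $\exp\big(d\,n^{-3/(2k)}/(k+1)\big)$ has, on some instance,*
$$\mathbb E[R_T]\ge\frac1{42}\sqrt T\,(nd/k)^{1/4}.$$

In (i), fix $k$ and let $\Lambda\to\infty$, so that $d$ is proportional to $n$. We find that matching exponential weights within *any* fixed constant factor requires $e^{\Omega(n)}$ calls. This may be compared with the algorithm of [15], which is optimal within a constant factor for online linear optimization but whose preprocessing is exponential in the dimension.

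In (ii), a fixed $k$ shows that Proposition 1 is sharp up to a constant factor, for pairs $(n,d)$ where $d$ is an arbitrarily small power of $n$.

## 6 Limitations and topics for future work

Our lower bounds concern strategies that reach the class only through linear optimization. They do not preclude efficient strategies for explicit, structured families of groups.

Some logarithmic gaps remain: the factor $(\ln n)^{1/4}$ in the regret, the factor $\ln^4n$ in the exponent of the budget, and the requirement $d\gtrsim\ln^5n$. Some requirement of this kind is necessary, because $O(n|\mathcal H|)$ calls list the whole class, one prefix at a time. For calibration, the two bounds of Proposition 3 also differ by a factor $1/\varepsilon$.

Finally, the construction relies on the Player not knowing which contexts will matter next. It does not cover outcomes in $\{-1,1\}$ when the ordered sequence of contexts is announced in advance.

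## A Proofs for Section 3

### A.1 Proof of Proposition 1

Let $f^*(w)$ be the auditor's answer to $w$, and let $\Phi(\boldsymbol v)=\mathbb E\max_f\langle f,\boldsymbol v+\eta\xi\rangle$. Jensen's inequality and the Gaussian maximal inequality give
$$\Phi(\boldsymbol v)\ge\max_f\langle f,\boldsymbol v\rangle,\qquad\Phi(0)\le\eta\sqrt{2D\ln|\mathcal F|}.$$
We have $\nabla\Phi(\boldsymbol v)=\mathbb E f^*(\boldsymbol v+\eta\xi)$. Differentiating the Gaussian density shows that, for $\|\boldsymbol u\|_1\le1$,
$$\boldsymbol u^\top\nabla^2\Phi(\boldsymbol v)\,\boldsymbol u=\frac1\eta\,\mathbb E\big[\langle\xi,\boldsymbol u\rangle\,\langle f^*(\boldsymbol v+\eta\xi),\boldsymbol u\rangle\big]\le\frac1\eta.$$
Let $\boldsymbol v_t$ be the sum of the first $t$ payoffs. Taylor's formula yields
$$\Phi(\boldsymbol v_t)-\Phi(\boldsymbol v_{t-1})\le\langle\hat f_t,\boldsymbol m(a_t,b_t,x_t)\rangle+\|\hat f_t-\nabla\Phi(\boldsymbol v_{t-1})\|_\infty+\frac1{2\eta}.$$
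Since $\hat f_t$ lies in the convex hull of $\mathcal F$, Assumption 1 and the minimax theorem bound the expectation of the first term by $\beta$. Hoeffding's maximal inequality bounds the expectation of the second by $1/\sqrt T$. Summing over $t$,
$$T\,\mathbb E[\Delta_T]\le\eta\sqrt{2D\ln|\mathcal F|}+\frac T{2\eta}+\sqrt T.$$
The best $\eta$ gives $2^{3/4}\sqrt T(D\ln|\mathcal F|)^{1/4}+\sqrt T$. The claim follows because $D\ln|\mathcal F|\ge\ln2$. ∎

### A.2 Proof of Theorem 2

The proof uses two lemmas, which are stated and proved in Section A.3.

*Additional notation.* For $I\subseteq[n]$, let $\Omega_I=\{-1,1\}^I$, with uniform measure $\mu$. We write $y_I$ for the restriction of $y$ to $I$, and $\langle w,y\rangle_I=\sum_{x\in I}w(x)y(x)$. A *half-space* of $\Omega_I$ is a set $\{y:\langle w,y\rangle_I>s\}$. As $\Omega_I$ is finite, weak inequalities define the same family of sets. An *$\varepsilon$-net* is a set that meets every half-space of measure larger than $\varepsilon$. A non-empty random set $Y\subseteq\Omega_I$ is *thin* if
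$$\mathbb P(Y\cap A\ne\emptyset)\le\big(e^\Lambda\mu(A)\big)^{1/2}\qquad\text{for every half-space }A\subseteq\Omega_I.$$

Set $r=L-3$ and $\lambda=1/L^2$. The assumptions give $\Lambda\ge120$ and $n\ge kL\Lambda/2$, hence
$$4kr(n+1)^2\le n^3\qquad\text{and}\qquad n^4\le e^{\Lambda/L^3}.\tag{1}$$

**Part I: The random class.** For $g\in[r]$, let
$$\theta_g=1-(g+1)\Big(\frac1L+\frac1{L^2}\Big).$$
These numbers decrease from $\theta_1\le1-2/L$ to $\theta_r=(L+2)/L^2\ge1/L$. By Lemma 1, we may fix $e^{-\theta_g^2\Lambda}$-nets $\mathcal N_g\subseteq\Omega_{[n]}$ with $|\mathcal N_g|\le2(n+1)^2e^{\theta_g^2\Lambda}$. Since $\theta_1^2\le1-3/L$, Eq. (1) gives
$$2\sum_{g\le r}|\mathcal N_g|\le n^3e^{(1-3/L)\Lambda}\le e^{(1-2/L)\Lambda}.\tag{2}$$

Consider the complete $r$-ary tree of depth $k$, in which the children of a node $\pi$ are $\pi1,\dots,\pi r$ from left to right. The random instance consists of the following independent objects.

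- A uniform vector $z\in\Omega_{[n]}$, which will be the good policy.
- A uniform vector $\zeta_v\in\Omega_{[n]}$ for each node $v$.
- A random descent for each context $x\in[n]$. It starts at the root. From an internal node, it moves to each given child with probability $1/(L^2+L)$, and it stops with the remaining probability.

The *block* $B_v$ is the set of contexts whose descent visits $v$. For $v=\pi g$, we split the block of the parent into three parts:
$$B_\pi=P_v\sqcup B_v\sqcup S_v,\qquad\text{where }P_v=B_{\pi1}\cup\dots\cup B_{\pi(g-1)}.$$
The *screen* of $v$ is the set
$$\Gamma_v=\{(\zeta_v\odot y)_{S_v}:y\in\mathcal N_g\},$$
where $\odot$ is the coordinate-wise product. Sign changes and restrictions preserve nets. Therefore $\Gamma_v$ is always an $e^{-\theta_g^2\Lambda}$-net of $\Omega_{S_v}$.

We define sets $Y_v\subseteq\Omega_{B_v}$ from the leaves up. For a leaf $v$, let $Y_v=\Omega_{B_v}$ if $|B_v|\le\Lambda$, and $Y_v=\{z_{B_v}\}$ otherwise. For an internal node $\pi$, let
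$$Y_\pi=\bigcup_{v\text{ child of }\pi}\{z_{P_v}\}\times Y_v\times\Gamma_v.\tag{3}$$
The class is $\mathcal H=Y_{\rm root}\cup\{z\}$. By Eq. (2), each level multiplies the maximal cardinality by at most $e^\Lambda$. Hence $|\mathcal H|\le2^\Lambda e^{k\Lambda}+1\le e^{(k+1)\Lambda}$.

Note that $Y_v$ depends only on $B_v$, on the descents below $v$, on $z_{B_v}$, and on the vectors $\zeta$ of the strict descendants of $v$.

**Part II: Given $B_v$, the set $Y_v$ is thin.** We proceed by induction from the leaves. If $v$ is a leaf with $|B_v|\le\Lambda$, every non-empty $A$ satisfies $e^\Lambda\mu(A)\ge1$, and there is nothing to prove. For the other leaves, $Y_v$ is a single uniform point, which lies in $A$ with probability $\mu(A)$.

Let $\pi$ be an internal node. Condition on $B_\pi$ and fix a half-space $A\subseteq\Omega_{B_\pi}$. For a child $v=\pi g$ and $y\in\mathcal N_g$, consider the vector
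$$Z=\big(z_{P_v},\ (\zeta_v\odot y)_{S_v}\big).$$
Given all the blocks and $Y_v$, it is uniform on $\Omega_{B_\pi\setminus B_v}$. The set $B_v$ contains each element of $B_\pi$ independently with probability at most $\lambda$, and $Y_v$ is thin given $B_v$. Lemma 2 thus applies with $p=L$. A union bound over $g$ and $y$, followed by Eq. (2), gives
$$\mathbb P(Y_\pi\cap A\ne\emptyset\mid B_\pi)\le\sum_g|\mathcal N_g|\cdot2e^{\Lambda/L}\mu(A)^{\frac L{L+1}}\le e^{(1-1/L)\Lambda}\mu(A)^{\frac L{L+1}}\le\big(e^\Lambda\mu(A)\big)^{\frac L{L+1}}.$$
This is at most $(e^\Lambda\mu(A))^{1/2}$ when $e^\Lambda\mu(A)\le1$. The other case is trivial.

**Part III: The auditor does not reveal the future.** Number the leaves $1,\dots,J$ from left to right, where $J=r^k$. The *branch* of a leaf $j$ consists of the $k$ non-root nodes on the path from the root to $j$. The sets $P_u$ and $S_u$, for $u$ on the branch, partition $[n]$ together with $B_j$. Unfolding Eq. (3) gives $Y_{\rm root}=\mathcal H_1\cup\dots\cup\mathcal H_J$, where
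$$\mathcal H_j=Y_j\times\prod_{u\text{ on the branch of }j}\big(\{z_{P_u}\}\times\Gamma_u\big).$$

Let $\mathcal I_j$ be the $\sigma$-field generated by:

- the pairs $(B_v,\zeta_v)$, for all nodes $v$ on the branches of the leaves $1,\dots,j$;
- the values of $z$ on $B_j$ and on the sets $P_u$, for $u$ on the branch of $j$.

Two facts follow from the construction.

(F1) The sets $\mathcal H_1,\dots,\mathcal H_j$ and the values of $z$ on $B_1\cup\dots\cup B_j$ are $\mathcal I_j$-measurable. If $|B_j|\le\Lambda$, the definitions of $\mathcal H_1,\dots,\mathcal H_j$ do not involve $z_{B_j}$.

(F2) Let $u=\pi g$ be on the branch of $j$, and let $v$ be a sibling to the right of $u$. Given $\mathcal I_j$, the contexts of $S_u$ belong to $B_v$ independently, with probability $1/(L^2+L-g)\le\lambda$. The descents below $v$, the vector $z_{S_u}$, and the vectors $\zeta$ of $v$ and of its descendants keep their original independent laws.

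**Claim.** *For every leaf $j$ and every $w\in\mathbb R^n$,*
$$\mathbb P\Big(\max_{h\in\mathcal H}\langle w,h\rangle>\max_{h\in\mathcal H_1\cup\dots\cup\mathcal H_j}\langle w,h\rangle\ \Big|\ \mathcal I_j\Big)\le\frac{e^{-\Lambda/L^3}}n.\tag{4}$$

To prove it, condition on $\mathcal I_j$. For $u=\pi g$ on the branch of $j$, let
$$A_u=\Big\{y\in\Omega_{S_u}:\langle w,y\rangle_{S_u}>\max_{y'\in\Gamma_u}\langle w,y'\rangle_{S_u}\Big\}.$$
This half-space is now fixed. It misses $\Gamma_u$, so $\mu(A_u)\le e^{-\theta_g^2\Lambda}$. We consider two kinds of bad events.

(a) The vector $z_{S_u}$ lies in $A_u$.

(b) For a given sibling $v=\pi g'$ with $g'>g$, the subset $\{z_{P_v\cap S_u}\}\times Y_v\times\Gamma_v$ of $\Omega_{S_u}$ meets $A_u$.

An event of kind (a) has probability at most $e^{-\Lambda/L^2}$.

For an event of kind (b), set $\theta=\theta_g-1/L=\theta_{g+1}+1/L^2$, which lies in $[1/L,1]$. Take $p=L/\theta\in[L,L^2]$. Then $1+\lambda p=\theta_g/\theta$, so that
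$$\frac{\theta_g^2}{1+\lambda p}-\frac1p=\theta_g\theta-\frac\theta L=\theta^2.$$
By (F2) and Part II, Lemma 2 applies on the ground set $S_u$, with the random set $Y_v$ and the vector $Z=(z_{P_v\cap S_u},(\zeta_v\odot y)_{S_v})$, for each $y\in\mathcal N_{g'}$. The event therefore has probability at most
$$|\mathcal N_{g'}|\cdot2e^{-\theta^2\Lambda}\le4(n+1)^2e^{-(\theta^2-\theta_{g+1}^2)\Lambda}\le4(n+1)^2e^{-2\Lambda/L^3}.$$
This last bound also covers events of kind (a). There are at most $kr$ bad events. By Eq. (1), their union has probability at most $n^3e^{-2\Lambda/L^3}\le e^{-\Lambda/L^3}/n$.

Suppose now that no bad event occurs, and let $h\in\mathcal H_i$ with $i>j$. Let $\pi$ be the last common ancestor of $j$ and $i$. Let $u$ and $v$ be its children towards $j$ and $i$, respectively. Since $P_u\cup B_u\subseteq P_v$, the vector $h$ equals $z$ on $P_u\cup B_u$. We modify $h$ in two steps.

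1. On $S_u$, we replace $h$ by the element of $\Gamma_u$ that is best for $w$. As (b) does not occur, $\langle w,h\rangle$ does not decrease.
2. For each $u'$ strictly below $u$ on the branch of $j$, we have $h=z$ on $S_{u'}$. We replace $h$ there by the best element of $\Gamma_{u'}$. As (a) does not occur, $\langle w,h\rangle$ does not decrease.

The resulting vector belongs to $\mathcal H_j$. Indeed, $\mathcal H_i$ and $\mathcal H_j$ have the same factors outside $B_\pi$, and $z_{B_j}\in Y_j$ always holds. The vector $h=z$ is handled by applying Step 2 to the whole branch. This proves the Claim.

**Part IV: Nature's strategy.** Call a leaf $j$ *regular* if $\Lambda/4\le|B_j|\le\Lambda$. The variable $|B_j|$ is binomial with mean $\Lambda/2$. By Chernoff's bounds, some leaf is irregular with probability at most $2Je^{-\Lambda/16}\le1/n$.

Cut the $T$ rounds into at most $J$ consecutive stages of length $\lceil T/J\rceil$, the last one being possibly shorter. Let
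$$\gamma=\min\big\{1,\sqrt{M/(\kappa T)}\big\}.$$
If the leaf $j$ is regular, Nature plays as follows in stage $j$, independently across rounds.

- The context $x_t$ is uniform on $B_j$ if $\kappa=1$, and uniform on $[n]$ if $\kappa=\kappa_0$.
- If $x_t\in B_j$, the outcome $b_t\in\{-1,1\}$ has mean $\gamma z(x_t)$. Otherwise $b_t=0$.

For both values of $\kappa$, the event $x_t\in B_j$ has probability at least $\kappa$, and each single context has probability at most $4\kappa/\Lambda$. If $j$ is irregular, Nature draws $x_t$ uniformly on $[n]$ and plays $b_t=1$.

We compare the *real* game with an *ideal* game that uses the same instance and the same random seeds. In the ideal game, calls made in stage $j$ are answered using $\mathcal H_1\cup\dots\cup\mathcal H_j$ instead of $\mathcal H$.

Lexicographic tie-breaking amounts to a tiny perturbation of $w$ that does not depend on the class. We may thus assume that $\langle w,\cdot\rangle$ is injective on the cube for every call. By (F1), the ideal game up to the end of stage $j$ is determined by $\mathcal I_j$ and by the seeds, which are independent of the instance. This includes whether a given call is made in stage $j$, and its argument $w$. By Eq. (4), each call of the ideal game therefore receives an answer different from that of the true oracle with probability at most $e^{-\Lambda/L^3}/n$. Given the budget, the two games coincide with probability at least $1-1/n$.

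**Part V: The regret.** Let $j(t)$ be the stage of round $t$, and let
$$W=\frac1T\sum_{t\le T}\mathbb I\{x_t\in B_{j(t)}\}\,\big(1-z(x_t)\,a_t\big)\in[0,2].$$

Consider a round $t$ of the ideal game such that $j=j(t)$ is regular and $x_t\in B_j$. Let $\nu$ be the number of earlier rounds of this stage with context $x_t$. Condition on the Player's seed, the contexts up to round $t$, the whole instance except $z(x_t)$, and all past outcomes except those of these $\nu$ rounds.

The sign $z(x_t)$ is then still uniform, because the leaf blocks are disjoint. By (F1), the action $a_t$ is a function of the $\nu$ remaining outcomes, which are i.i.d. with mean $\gamma z(x_t)$. Their two possible joint laws have Hellinger affinity $(1-\gamma^2)^{\nu/2}$. The total variation distance between these laws is thus at most
$$\sqrt{1-(1-\gamma^2)^\nu}\le\gamma\sqrt\nu,$$
and this distance bounds the conditional expectation of $z(x_t)a_t$.

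Given the blocks and $x_t$, the variable $\nu$ has mean at most $(T/J)(4\kappa/\Lambda)=\kappa T/(4M)$. By Jensen's inequality, $\gamma\sqrt\nu$ has mean at most $1/2$. In the ideal game, we therefore have $\mathbb E[W]\ge(1-1/n)\,\kappa/2$.

In the real game, it follows that
$$\mathbb E\big[W\,\mathbb I\{\text{all leaves are regular}\}\big]\ge\Big(1-\frac1n\Big)\frac\kappa2-\frac4n\ge\frac\kappa2-\frac5n\ge\frac\kappa3,$$
where we used $\kappa\ge\Lambda/(4n)\ge30/n$. We can thus fix an instance whose leaves are all regular and for which $\mathbb E[W]\ge\kappa/3$.

For this instance, Nature is oblivious and has the announced properties. In particular, $z$ makes no mistake when $\kappa T\le M$, since then $\gamma=1$. Finally, $z\in\mathcal H$, and $b_t$ is independent of $a_t$ given $x_t$. Hence
$$\mathbb E[R_T]\ge\frac12\,\mathbb E\sum_{t\le T}b_t\big(z(x_t)-a_t\big)=\frac{\gamma T}2\,\mathbb E[W]\ge\frac{\gamma\kappa T}6=\frac16\min\big\{\kappa T,\sqrt{M\kappa T}\big\}.\qquad∎$$

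### A.3 Two lemmas used in the proof of Theorem 2

The first lemma is the standard argument for the existence of nets.

**Lemma 1.** *For every $\varepsilon\in(0,1]$, the cube $\Omega_{[n]}$ has an $\varepsilon$-net of size at most $2(n+1)^2/\varepsilon$.*

*Proof.* Half-spaces of $\mathbb R^n$ have VC dimension $n+1$. By Sauer's lemma, the cube has at most $(2^n+1)^{n+1}<e^{(n+1)^2}$ half-spaces. A sample of $\lceil(n+1)^2/\varepsilon\rceil$ uniform points misses a given half-space of measure larger than $\varepsilon$ with probability at most $e^{-(n+1)^2}$. A union bound concludes the proof. ∎

The second lemma shows that a thin set gains little against a linear query when it is placed on few, randomly chosen coordinates.

**Lemma 2.** *Let $4\le p\le1/\lambda$. Let $B$ contain each element of a set $I\subseteq[n]$ independently, with probability at most $\lambda$. Assume that, given $B$, the random set $Y\subseteq\Omega_B$ is thin, and that, given $(B,Y)$, the vector $Z$ is uniform on $\Omega_{I\setminus B}$. Then, for every half-space $A\subseteq\Omega_I$,*
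$$\mathbb P\big((Y\times\{Z\})\cap A\ne\emptyset\big)\le2\,e^{\Lambda/p}\,\mu(A)^{1/(1+\lambda p)}.$$

We use Bonami's hypercontractive inequalities [27, Chapter 9]. For a function $\varphi$ on a cube, with Fourier–Walsh coefficients $\hat\varphi(V)$, and for $p\ge2$ and $0\le\alpha\le1$, they state that
$$\|\varphi\|_p^2\le\sum_V(p-1)^{|V|}\hat\varphi(V)^2\qquad\text{and}\qquad\sum_V\alpha^{|V|}\hat\varphi(V)^2\le\|\varphi\|_{1+\alpha}^2.\tag{5}$$
The norms are taken under the uniform measure.

*Proof.* Write $A=\{\langle w,\cdot\rangle_I>s_0\}$ and let $\varphi$ be its indicator function. For $y\in\Omega_B$, let $\varphi_B(y)$ be the average of $\varphi(y,\cdot)$ over $\Omega_{I\setminus B}$. It is a non-decreasing function of $\langle w,y\rangle_B$.

Let $y^*$ maximize $\langle w,\cdot\rangle_B$ over $Y$. Because $A$ is a half-space, $Y\times\{Z\}$ meets $A$ if and only if $(y^*,Z)\in A$. The probability to be bounded is thus $\mathbb E[\varphi_B(y^*)]$.

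We first work given $B$. Let $\tau(y)=\mu\{y'\in\Omega_B:\langle w,y'\rangle_B\ge\langle w,y\rangle_B\}$. Monotonicity gives $\varphi_B(y)^p\,\tau(y)\le\|\varphi_B\|_p^p$. For each $s>0$, the set $\{\tau\le s\}$ is a half-space of measure at most $s$. Thinness thus gives $\mathbb P(\tau(y^*)\le s\mid B)\le(e^\Lambda s)^{1/2}$. Integrating this tail bound, and using $p\ge4$,
$$\mathbb E\big[\tau(y^*)^{-1/p}\mid B\big]\le e^{\Lambda/p}\Big(1+\int_1^\infty s^{-p/2}\,\mathrm ds\Big)\le2e^{\Lambda/p}.$$
Therefore $\mathbb E[\varphi_B(y^*)\mid B]\le2e^{\Lambda/p}\|\varphi_B\|_p$.

We now average over $B$. The Fourier coefficients of $\varphi_B$ are the $\hat\varphi(V)$ with $V\subseteq B$, and $\mathbb P(V\subseteq B)\le\lambda^{|V|}$. The two inequalities of Eq. (5), the second with $\alpha=\lambda p$, give
$$\mathbb E\|\varphi_B\|_p^2\le\sum_V(\lambda p)^{|V|}\hat\varphi(V)^2\le\|\varphi\|_{1+\lambda p}^2=\mu(A)^{2/(1+\lambda p)}.$$
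The Cauchy–Schwarz inequality concludes the proof. ∎

### A.4 Choice of the parameters and proof of Theorem 1

Let $\rho\ge36$, $\ell\ge\ln\rho$ and $d\ge C\ell^5$. Let $k$ be the largest integer with $(6k)^{2k}\le\rho$, and set
$$L=\lfloor\rho^{1/(2k)}\rfloor-1,\qquad\Lambda=2\lfloor d/(2\ell)\rfloor\in\big[d/(2\ell),\,d/\ell\big].$$
Then $L\ge6k-1\ge5$ and $k+1\le2k\le\ell$. The maximality of $k$ gives $\rho^{1/(2k)}<(6k+6)^{1+1/k}\le144k$, so $L\le72\ell$. Bernoulli's inequality gives
$$(L-3)^k\ge\sqrt\rho\,\Big(1-\frac5{6k}\Big)^k\ge\frac{\sqrt\rho}6,\qquad\text{hence}\qquad\frac\rho{36}\le(L^2+L)^k\le\rho.$$

Denote by $n_0$ the number of contexts in Theorem 2. We have $n_0\le\Lambda\rho/2$, so $\ln n_0\le\ln d+\ell$. The condition $\Lambda\ge4L^3\ln n_0$ thus follows from $d\ge8\cdot72^3\,\ell^4(\ln d+\ell)$. This holds for all $d\ge C\ell^5$ once $C$ is large enough. Theorem 2 therefore applies, with
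$$\ln|\mathcal H|\le d,\qquad\frac\Lambda{L^3}\ge\frac{cd}{\ell^4},\qquad n_0\le\frac{\Lambda\rho}2,\qquad M\ge\frac{\Lambda\sqrt\rho}{96},\qquad\frac1{2\rho}\le\kappa_0\le\frac{18}\rho.\tag{6}$$

*Proof of Theorem 1.* Take $\ell=\ln n$, which determines $\Lambda$, and then $\rho=2n/\Lambda$. We have $2\ell\le\rho\le n$. The assumption $n\ge C\ln^5n$ ensures that $\rho\ge36$. By Eq. (6), $n_0\le n$ and $M\ge\sqrt{nd/\ln n}\,/96$. We apply Theorem 2 with $\kappa=1$ and extend all policies by $+1$ on the $n-n_0$ unused contexts. ∎

## B Proofs for Sections 4 and 5

*Proof of Proposition 2.* Use Eq. (6) with $\rho=1/(2\sigma)$ and $\ell=\ln(1/\sigma)$. Then $n_0\le d/\sigma$, $\kappa_0\ge\sigma$ and $M\ge cd/(\ell\sqrt\sigma)$. Theorem 2 with $\kappa=1$ gives the claim. ∎

*Proof of Proposition 3.* From forecasts $a_t$, build the predictions $a'_t=\operatorname{sign}(a_t)$, with $\operatorname{sign}(0)=1$. This requires no additional call. For every $h\in\mathcal H$ we have $a_t(h(x_t)-a'_t)\le0$, hence
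$$\frac12\sum_tb_t\big(h(x_t)-a'_t\big)\le\sum_t(b_t-a_t)\,\frac{h(x_t)-a'_t}2.$$
The last factor lies in $[-1,1]$. It is determined by the forecast $a_t$ and by which of the groups $\{h=1\}$ and $\{h=-1\}$ contains $x_t$. The regret of the predictions $a'_t$ is thus at most $2T\,\mathrm{Cal}_T$. Theorem 1 gives
$$\varepsilon\ge c\min\big\{1,\ (nd/\ln n)^{1/4}/\sqrt T\big\},$$
which is the lower bound when $\varepsilon$ is below a small enough constant.

For the converse, Proposition 1 and Section 2.1 give
$$\mathbb E[\mathrm{Cal}_T]\le\frac1K+\frac{6\big(nK^2(d+\ln4)\big)^{1/4}}{\sqrt T},$$
and we take $K=\lceil2/\varepsilon\rceil$. ∎

*Proof of Proposition 4.* For (i), use the parameters of Proposition 2, for which $\sigma\le\kappa_0\le36\sigma$, and apply Theorem 2 with $\kappa=\kappa_0$.

For (ii), take $\ell=\ln T$, which determines $\Lambda$, and then $\rho=144\,(T/\Lambda)^{2/3}$. We have $36\le\rho\le T$ once $C$ is large enough. By Eq. (6),
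$$M\ge\frac{\Lambda\rho^{3/2}}{96\rho}=\frac{18T}\rho\ge\kappa_0T.$$
Theorem 2 with $\kappa=\kappa_0$ then provides an instance with a flawless policy, on which
$$\mathbb E[R_T]\ge\frac{\kappa_0T}6\ge\frac T{12\rho}=\frac{\Lambda^{2/3}T^{1/3}}{1728}.\qquad∎$$

*Proof of Proposition 5.* For $T\ge M$, Theorem 2 gives $\mathbb E[R_T]\ge\sqrt{MT}/6$.

In case (i), we have $M=2^kd/(16(k+1))$ and $\Lambda/L^3=d/(125(k+1))$, which gives the claim.

In case (ii), Bernoulli's inequality gives $(L-3)^k\ge(L+1)^k/3$. Since $nd\le k\Lambda^2(L+1)^{2k}$, we obtain $M\ge\sqrt{nd/k}\,/48$. Finally, $L^{2k}\le n$ implies $\Lambda/L^3\ge d\,n^{-3/(2k)}/(k+1)$. ∎
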